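\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent{\it #1.}\ }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\En}{\mathcal{E}}

\title{\bf Randomized Optimal Consensus without a\\ Common Solution over Ergodic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the long-run behavior of randomized optimal consensus in $\R^d$ when the agents' closed convex sets need not intersect. The weighted communication digraphs form a stationary ergodic process with positive self-weights and a strongly connected mean. We construct a stationary process $w$, which does not depend on the initial states, and a convex effective cost $F$, and we prove a dichotomy. If $F$ attains a finite minimum, then almost surely the differences $x_i(k)-w_i(k)$ converge to one common minimizer of $F$. Otherwise every agent tends to infinity almost surely, with $|x_i(k)|=o(\sqrt k)$. In both cases the disagreements and increments of the agents approach those of $w$ outside a set of times of density zero. No compactness, error bound or mixing condition is used. The results also hold for distributed gradient methods with stationary ergodic, integrable, nonnegative, convex, $L$-smooth losses and any constant step size below $2/L$. Two planar examples are given. In one, randomization sends the network to infinity while the deterministic algorithm stays bounded. In the other, the sets are polyhedra and convergence is only polynomial, with an exponent that tends to zero with the averaging probability.
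\end{abstract}

\section{Introduction}

Many networked systems combine two tendencies. Each agent moves toward its neighbors, and each agent moves toward what its own information recommends. Distributed estimation, learning and opinion formation all have this form, and the basic question is what the two tendencies produce together.

Averaging alone leads to consensus under weak connectivity conditions, on deterministic graphs \cite{tsi,mor} and on stationary ergodic random graphs \cite{tahbaz}. If agent $i$ also projects onto a closed convex set $X_i$, the network computes a point of $\bigcap_iX_i$ \cite{nop}. Shi and Johansson \cite{sj} introduced the randomized version, in which every agent tosses its own coin to decide between averaging and projecting. They read it as a model of opinion dynamics, and asked whether the group arrives at a common opinion and whether that opinion is optimal. Their positive answer assumes that $\bigcap_iX_i$ is nonempty. Later results for more general maps and weights \cite{fm,pcc} also assume a common solution. Noisy data or conflicting beliefs can remove that solution, and with it the Lyapunov function on which the proofs depend.

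Without a common solution, three situations have been studied. First, for affine or contractive dynamics the states converge in law; see \cite{acfo,rfti} for opinion models and \cite{ddb,vmd} for constant step stochastic gradient methods. Second, Hermer, Luke and Sturm \cite{hls} proved convergence in law for i.i.d.\ iterations of averaged maps on a Euclidean space, provided that an invariant law exists. This is the result closest to ours, and the idea that invariant laws differ by translations goes back to their work. It does not cover a network, whose update need not be nonexpansive in the Euclidean norm. Third, for projections in a cyclic order, Bauschke \cite{bau} proved that the displacement per cycle tends to zero. The geometry conjecture of \cite{bbl}, settled in \cite{abrw}, describes all cycles through one list of difference vectors, and this list is defined even when there is no cycle.

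In this paper we remove the intersection assumption for stationary ergodic networks in $\R^d$, with positive self-weights and a strongly connected mean graph. We assume neither contraction nor the existence of an invariant law. We show that the conflict between the agents generates a stationary fluctuation $w$, unique up to a constant vector. Averaging the costs over this fluctuation gives a convex function $F$, and there are exactly two possibilities.
\begin{itemize}
\item $F$ attains a finite minimum. Then the network achieves an optimal consensus \emph{modulo} $w$: almost surely all $x_i(k)-w_i(k)$ converge to the same minimizer of $F$ (Theorem \ref{thm:conv}).
\item $F$ does not. Then there is no stationary regime, and almost surely all agents tend to infinity (Theorem \ref{thm:escape}).
\end{itemize}
In either case the states are $o(\sqrt k)$, the weighted running cost has a deterministic limit, and the disagreements and increments track those of $w$ outside a set of times of density zero (Theorem \ref{thm:universal}). Thus $w$ does for random orders and networks what the difference vectors do for cyclic projections.

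The proofs cover gradient steps of any constant size below $2/L$ on stationary ergodic, integrable, nonnegative, convex, $L$-smooth losses. To our knowledge the conclusions are new even for one agent and i.i.d.\ losses, that is, for ordinary stochastic gradient descent. The nonstationary graph processes allowed in \cite{sj} are not covered.

The main difficulty is that the process may have no stationary regime with which to be compared. We identify a subspace in which it stays tight, and we recover the dynamics on that subspace from the equality case of an energy balance. The subspace is found by facial reduction \cite{bw}. A related splitting was used for deterministic gradient descent on logistic regression in \cite{jt}. The use of conjugate functions in the energy balance follows the Brezis--Ekeland principle \cite{be}, and the weighted quadratic energy is familiar from consensus theory \cite{nl}.

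Section 2 collects preliminaries. Section 3 presents the model and its basic properties. Sections 4 and 5 treat the stationary and the escaping regime. Section 6 gives examples, and Section 7 concludes.

\section{Preliminaries}

We use standard facts from convex analysis \cite{rock,bc} and on weak convergence \cite{bil}.

\subsection{Convex Analysis}

We write $P_X$ for the projector onto a closed convex set $X\subseteq\R^d$ and $|x|_X$ for the distance from $x$ to $X$. Fix $\lambda\in(0,2)$ and put
$$\kappa=1-\lambda/2 .$$
Let $\mathcal C$ be the set of convex functions $g:\R^d\to[0,\infty)$ with $\lambda$-Lipschitz gradient. It is a Polish space under locally uniform convergence. Both $g(v)$ and $\nabla g(v)$ are continuous in $(g,v)$. The conjugate $g^*(y)=\sup_v(\langle v,y\rangle-g(v))$ is lower semicontinuous in $(g,y)$, and $g(v)+g^*(y)=\langle v,y\rangle$ when $y=\nabla g(v)$. Every $g\in\mathcal C$ satisfies
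\begin{align}
g(v+c)&\le g(v)+\langle\nabla g(v),c\rangle+\tfrac\lambda2|c|^2,\label{descent}\\
|\nabla g(v)-\nabla g(v')|^2&\le\lambda\langle\nabla g(v)-\nabla g(v'),v-v'\rangle,\label{coco}\\
|\nabla g(v)|^2&\le2\lambda g(v).\label{self}
\end{align}
The last inequality follows from the first with $c=-\nabla g(v)/\lambda$.

\begin{lem}\label{lem:ineq}
Let $g\in\mathcal C$ and $y=\nabla g(v)$. Then
\begin{gather}
g(v+c)\le g(v)/\kappa+|c|^2\quad\text{for all }c,\label{growth}\\
(1-\kappa)g(v)+g^*(y)-\tfrac12|y|^2+g(0)/\kappa\ge0.\label{lower}
\end{gather}
\end{lem}
\begin{proof}
By (\ref{self}), $\langle y,c\rangle\le\kappa|c|^2+|y|^2/(4\kappa)\le\kappa|c|^2+(1-\kappa)g(v)/\kappa$. Inserting this in (\ref{descent}) gives (\ref{growth}). Hence $g^*(y)\ge\frac12|y|^2-g(y/2)\ge\frac14|y|^2-g(0)/\kappa$. Also $(1-\kappa)g(v)\ge\frac14|y|^2$ by (\ref{self}). Adding the two bounds gives (\ref{lower}).
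\end{proof}

For a linear subspace $U$ define
$$g^U(x)=\inf_{c\in U^\perp}g(x+c).$$
This function depends only on $P_Ux$. If $g=\frac12|\cdot|_X^2$, then $g^U(x)$ is half the squared distance from $P_Ux$ to $P_UX$.

\begin{lem}\label{lem:reduce}
Let $g\in\mathcal C$. Then $g^U\in\mathcal C$. For $y\in U$ we have $g^U(v)+g^*(y)\ge\langle v,y\rangle$, and equality implies $y=\nabla g^U(v)$. If $\nabla g(v)\in U$, then $\nabla g^U(v)=\nabla g(v)$.
\end{lem}
\begin{proof}
The function $g^U$ is convex and nonnegative, and $g^U-\frac\lambda2|\cdot|^2$ is concave, being an infimum of concave functions. Thus $g^U\in\mathcal C$. For $y\in U$, the minorant $\langle\cdot,y\rangle-g^*(y)$ of $g$ is constant along $U^\perp$. It is therefore a minorant of $g^U$, and where it touches $g^U$ its slope is the gradient. If $y=\nabla g(v)$, it touches $g$ at $v$, and so it touches $g^U\le g$ there.
\end{proof}

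A vector $u$ is a \emph{recession direction} of a finite convex function $H$ if $t\mapsto H(x+tu)$ is nonincreasing for every $x$. This holds as soon as $\liminf_{t\to\infty}H(tu)<\infty$. The function is \emph{coercive}, i.e., tends to infinity at infinity, if and only if it has no nonzero recession direction \cite[Theorems 8.4, 8.6, 8.7]{rock}.

\subsection{Stationary Sequences}

We write $\theta$ for the time shift. The next lemma allows us to work without moments of the states.

\begin{lem}\label{lem:cob}
Let $\xi,\xi'$ be real random variables with the same law. If $\xi-\xi'$ is bounded above or below by an integrable variable, then it is integrable with mean zero.
\end{lem}
\begin{proof}
Let $\tau_R$ be truncation to $[-R,R]$. The positive and negative parts of $\tau_R\xi-\tau_R\xi'$ have equal means, and they increase to those of $\xi-\xi'$ as $R\to\infty$.
\end{proof}

A sequence of vectors $\xi(k)$, $k\ge0$, \emph{tends to zero in density} if $\{k:|\xi(k)|>\epsilon\}$ has density zero for every $\epsilon>0$. Equivalently, it tends to zero outside one set of density zero. We call the sequence \emph{tight} if the upper density of $\{k:|\xi(k)|>R\}$ tends to zero as $R\to\infty$. Sums, products and shifts of tight sequences are tight. So are nonnegative sequences with bounded Ces\`aro means, and almost all samples of a stationary ergodic sequence.

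Let $\eta(k)$, $k\in\Z$, be stationary and ergodic with values in a Polish space. Almost every sample is \emph{generic}, which means that $\frac1T\sum_{k<T}\delta_{\theta^k\eta}$ converges weakly to the law of $\eta$. Here and below, $\sum_{k<T}$ starts at $k=0$. The following is the Krylov--Bogolyubov construction.

\begin{lem}\label{lem:emp}
Fix a generic sample of $\eta$ and a tight sequence $\xi$, extended by zero to $k<0$. The measures $\frac1T\sum_{k<T}\delta_{\theta^k(\eta,\xi)}$ are relatively compact. Each limit point, called an \emph{empirical limit}, is a stationary law under which $\eta$ has its original distribution. A closed condition on finitely many coordinates that holds at all large times holds a.s.\ under the limit. If a continuous function of finitely many coordinates vanishes a.s.\ under every empirical limit, then its values along the sample tend to zero in density.
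\end{lem}
\begin{proof}
Each coordinate marginal forms a tight family of measures, so Prokhorov's theorem applies. Shifting changes the $T$-th measure by at most $2/T$ in total variation. The other claims follow from the portmanteau theorem.
\end{proof}

\section{Problem Formulation}

In this section we state the model and establish the estimates used in both regimes.

\subsection{Multi-agent Model}

There are $n$ agents with states $x_i(k)\in\R^d$. Agent $i$ knows a nonempty closed convex set $X_i$. The algorithm of \cite{sj} is
\begin{equation}\label{sj}
x_i(k+1)=\begin{cases}\sum_ja_{ij}(k)x_j(k)&\text{with probability }p,\\ P_{X_i}(x_i(k))&\text{with probability }1-p.\end{cases}
\end{equation}
Here $0<p<1$, the matrices $(a_{ij}(k))$ are row-stochastic, and the coins are independent of each other and of these matrices. We study the more general iteration
\begin{equation}\label{alg}
\bar x_i(k)=\sum_jW_{ij}(k)x_j(k),\qquad y_i(k)=\nabla g_{i,k}(\bar x_i(k)),\qquad x_i(k+1)=\bar x_i(k)-y_i(k),
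\end{equation}
with random row-stochastic matrices $W(k)$ and random functions $g_{i,k}$. A bar always denotes averaging with $W(k)$. We call the $y_i(k)$ the \emph{steps}, and $\zeta(k)=(W(k),g_{1,k},\dots,g_{n,k})$ the \emph{input}. The following assumptions hold throughout.

\medskip
\noindent{\bf A1} {\it (Ergodicity)} The input $\zeta(k)$, $k\in\Z$, is stationary and ergodic.

\noindent{\bf A2} {\it (Connectivity)} $W_{ii}(0)>0$ a.s.\ for all $i$. The \emph{mean graph}, which has an arc $(j,i)$ when $\E W_{ij}(0)>0$, is strongly connected.

\noindent{\bf A3} {\it (Convexity)} $g_{i,k}\in\mathcal C$ and $\E g_{i,0}(0)<\infty$ for all $i$.

\begin{remark}\rm
To obtain (\ref{sj}), take $\lambda=1$. An averaging agent uses the row $(a_{ij}(k))_j$ and $g_{i,k}=0$. A projecting agent uses the $i$-th unit row and $g_{i,k}=\frac12|\cdot|^2_{X_i}$. Then A1--A3 hold if $(a_{ij}(k))$ is stationary and ergodic and satisfies A2, because an ergodic sequence joined with an independent i.i.d.\ sequence is ergodic. We assume this whenever we refer to (\ref{sj}). The weights need no uniform lower bound.
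\end{remark}

\begin{remark}\rm
A gradient step of size $\gamma<2/L$ on a nonnegative convex $L$-smooth loss $f$ corresponds to $g=\gamma f$. A proximal step on a nonnegative closed proper convex function corresponds to its Moreau envelope. A periodic schedule becomes stationary and ergodic when its phase is chosen uniformly.
\end{remark}

A \emph{trajectory} satisfies (\ref{alg}) for $k\ge0$. A \emph{solution} satisfies it for all $k\in\Z$. For $c\in\R^d$, we write $x+c$ for the result of adding $c$ to every agent at every time.

\begin{defn}
A \emph{stationary solution} is a process $z$, possibly on an enlarged probability space, such that $(\zeta,z)$ is stationary and $z$ is a.s.\ a solution. It is a \emph{factor solution} if $z(k)=\Psi(\theta^k\zeta)$ for a measurable $\Psi$. A factor solution is \emph{causal} if $z(k)$ is a.s.\ a function of $(\zeta(t))_{t<k}$.
\end{defn}

\subsection{Basic Properties}

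We begin with the absolute probability sequence of the weights; compare \cite{tahbaz}.

\begin{lem}\label{lem:pi}
Almost surely $W(t-1)\cdots W(k)\to\mathbf 1\pi(k)^T$ as $t\to\infty$. The probability vectors $\pi(k)$ have positive entries and satisfy $\pi(k)^T=\pi(k+1)^TW(k)$.
\end{lem}
\begin{proof}
Every arc of the mean graph appears infinitely often and the diagonals are positive, so the products are eventually positive matrices. Hence for some $L$ and $\epsilon>0$, all entries of $W(L-1)\cdots W(0)$ exceed $\epsilon$ with positive probability. By ergodicity such blocks occur in infinitely many disjoint windows. Each block contracts the range of a vector by a factor at most $1-\epsilon$, which gives the limit. The identity is then immediate, and positivity follows from $\pi(k)^T=\pi(t)^TW(t-1)\cdots W(k)$.
\end{proof}

For any quantity $\xi_i(k)$ indexed by agents and time, put
$$[\xi]_k=\sum_i\pi_i(k+1)\xi_i(k),\qquad\M\xi=\E[\xi]_0 .$$
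For instance, $\M g(c)=\E\sum_i\pi_i(1)g_{i,0}(c)$. Define
$$\En_x(k)=\tfrac12\sum_i\pi_i(k)|x_i(k)|^2,\qquad m_x(k)=\sum_i\pi_i(k)x_i(k),\qquad D^x_i(k)=\sum_jW_{ij}(k)|x_j(k)-\bar x_i(k)|^2 .$$
Note that $\sum_jW_{ij}|x_j|^2=D_i^x+|\bar x_i|^2$. So for any sequences with $x_i(k+1)=\bar x_i(k)-y_i(k)$, Lemma \ref{lem:pi} gives
\begin{equation}\label{energy}
\En_x(k)-\En_x(k+1)=\big[\tfrac12D^x+\langle\bar x,y\rangle-\tfrac12|y|^2\big]_k,\qquad m_x(k)-m_x(k+1)=[y]_k .
\end{equation}
When $x$ satisfies (\ref{alg}), put
\begin{equation}\label{phirho}
\phi_i(k)=g_{i,k}(\bar x_i(k)),\qquad\rho_i=\tfrac12D_i^x+(1-\kappa)\phi_i+g_{i,k}^*(y_i)-\tfrac12|y_i|^2+g_{i,k}(0)/\kappa .
\end{equation}
By (\ref{lower}) we have $\rho_i\ge\frac12D_i^x\ge0$, and (\ref{energy}) becomes
\begin{equation}\label{balance}
\En_x(k)-\En_x(k+1)=\big[\kappa\phi+\rho-g(0)/\kappa\big]_k .
\end{equation}
By the ergodic theorem, almost surely every trajectory satisfies
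\begin{equation}\label{budget}
\frac{\En_x(T)}T+\frac1T\sum_{k<T}[\kappa\phi+\rho]_k\ \longrightarrow\ \frac{\M g(0)}\kappa .
\end{equation}

\begin{lem}\label{lem:stat}
Every stationary solution $z$, with steps $y$, satisfies
$$\M g(\bar z)\le\kappa^{-2}\inf_c\M g(c),\qquad\M|y|^2<\infty,\qquad\M y=0 .$$
\end{lem}
\begin{proof}
The right side of (\ref{balance}) is bounded below by an integrable variable. By Lemma \ref{lem:cob} it has mean zero, so $\kappa\M\phi\le\M g(0)/\kappa$. Moving the origin to $c$ gives the first claim. The second follows from (\ref{self}). For the third, apply Lemma \ref{lem:cob} to each coordinate of $m_z$.
\end{proof}

\begin{lem}\label{lem:rigid}
(i) For two trajectories with the same input, $\max_i|x_i(k)-x_i'(k)|$ is nonincreasing.

(ii) If $z,z'$ are solutions and $(\zeta,z,z')$ is stationary, then $z=z'+C$ for a random vector $C$ that is independent of $\zeta$.
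\end{lem}
\begin{proof}
By (\ref{coco}), the map $v\mapsto v-\nabla g(v)$ is nonexpansive. This gives (i). For (ii), let $e=z-z'$. By (\ref{energy}) and (\ref{coco}),
$$\En_e(k)-\En_e(k+1)\ge\big[\tfrac12D^e+(\tfrac1\lambda-\tfrac12)|y-y'|^2\big]_k\ge0 .$$
The left side has mean zero by Lemma \ref{lem:cob}, so $D^e=0$ and $y=y'$. Thus $e_i(k+1)=e_j(k)$ whenever $W_{ij}(k)>0$. Taking $j=i$ shows that $e_i$ is constant in time. By A2 all agents then have the same value $C$. As $C$ is shift invariant, bounded measurable $f,h$ satisfy
$$\E\big(h(C)f(\zeta)\big)=\E\Big(h(C)\frac1T\sum_{k<T}f(\theta^k\zeta)\Big)\to\E h(C)\,\E f(\zeta).$$
This proves independence.
\end{proof}

\subsection{The Reduced System}

For a subspace $U$ let $G^U=\E\sum_ig_{i,0}^U$, and write $G=G^{\R^d}$. These convex functions are finite by (\ref{growth}). Suppose that $u\in U$ is a recession direction of $G^U$. By Fatou's lemma, $\liminf_{t\to\infty}g^U_{i,k}(tu)<\infty$ a.s., so $u$ is a.s.\ a recession direction of every $g^U_{i,k}$. Lemma \ref{lem:reduce} gives $t\langle u,y\rangle\le g_{i,k}^U(tu)+g_{i,k}^*(y)$ for $y\in U$. Therefore, almost surely,
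\begin{equation}\label{sign}
\langle u,y\rangle\le0\quad\text{for all $i,k$ and all }y\in U\text{ with }g^*_{i,k}(y)<\infty .
\end{equation}

\begin{lem}\label{lem:V}
There is a largest subspace $V$ such that $G^V$ is coercive on $V$. If random vectors $Y_i$, defined jointly with $\zeta$, satisfy $g^*_{i,0}(Y_i)<\infty$ a.s., $\M|Y|<\infty$ and $\M Y=0$, then $Y_i\in V$ a.s.\ for all $i$.
\end{lem}
\begin{proof}
Let $V_0=\R^d$. If $G^{V_r}$ has a nonzero recession direction $u_r\in V_r$, set $V_{r+1}=V_r\cap u_r^\perp$. The construction stops at a subspace $V$, possibly $\{0\}$, on which $G^V$ is coercive.

Suppose that $G^U$ is coercive on $U$ and that $U\subseteq V_r\ne V$. Then $G^U(tP_Uu_r)=G^U(tu_r)\le G^{V_r}(tu_r)$ is bounded for $t\ge0$. Hence $P_Uu_r=0$ and $U\subseteq V_{r+1}$. By induction $U\subseteq V$.

Suppose that all $Y_i$ lie in $V_r\neq V$. By (\ref{sign}), $\langle u_r,Y_i\rangle\le0$. Since $\M\langle u_r,Y\rangle=0$ and $\pi_i(1)>0$, all $Y_i$ lie in $V_{r+1}$. Induction completes the proof.
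\end{proof}

The \emph{reduced system} is (\ref{alg}) with $g^V_{i,k}$ in place of $g_{i,k}$. It satisfies A1--A3 and leaves $V^n$ invariant. For algorithm (\ref{sj}), $V$ depends only on the sets, and the reduced system on $V^n$ is the same algorithm for the closures of the sets $P_VX_i$. If one $X_i$ is bounded, then $V=\R^d$.

\begin{lem}\label{lem:tight}
Let $U$ be a subspace and $q:U\to[0,\infty)$ a convex function such that $G^U+q$ is coercive on $U$. Almost surely, every trajectory has the following properties.

(i) The sequences $\phi_i$, $\rho_i$, $y_i$ and $x_i-x_j$ are tight.

(ii) If $q(P_Ux_1(k))$ is tight, then so is every $P_Ux_i(k)$.

\noindent In particular, almost surely $P_Vx_i(k)$ is tight for every trajectory.
\end{lem}
\begin{proof}
{\it Step 1.} The sequences $1/\pi_i(k+1)$ and $\mathbf 1_{\{W_{ij}(k)>0\}}/W_{ij}(k)$ are stationary and ergodic, hence tight. By (\ref{budget}) and (\ref{self}), the sequences $\phi_i,\rho_i,y_i$ are tight. Since $D_i^x\le2\rho_i$, so is $\mathbf 1_{\{W_{ij}(k)>0\}}|x_j(k)-\bar x_i(k)|$. Using $W_{ii}>0$, we find that
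$$x_i(k+1)-x_i(k)\qquad\text{and}\qquad\mathbf 1_{\{W_{ij}(k)>0\}}|x_i(k)-x_j(k)|$$
are tight. Let $(j,i)$ be an arc of the mean graph, and let $B_L$ be the set of $k$ such that $W_{ij}(t)>0$ for some $t\in[k,k+L)$. Then $\mathbf 1_{B_L}(k)|x_i(k)-x_j(k)|$ is tight for each $L$. The density of $B_L$ tends to one as $L\to\infty$, so $x_i-x_j$ is tight. Connectivity gives (i).

{\it Step 2.} We may assume $U\ne\{0\}$. Let $H=G^U+q$, and choose $R$ such that $H\ge H(0)+3$ on the sphere of radius $R$ in $U$. Put
$$H_{k,L}=q+\frac1L\sum_{t=k}^{k+L-1}\sum_ig^U_{i,t}.$$
By the ergodic theorem, $H_{0,L}\to H$ a.s.\ on a countable dense subset of $U$. By convexity the convergence is locally uniform. Call $k$ \emph{$L$-good} if $|H_{k,L}-H|\le1$ on the ball of radius $R$. The density of $L$-good times tends to one as $L\to\infty$. At such a time $H_{k,L}\ge H_{k,L}(0)+1$ on the sphere, so convexity and nonnegativity give
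$$|a|\le R\big(1+H_{k,L}(a)\big)\quad\text{for all }a\in U .$$
It remains to see that $H_{k,L}(P_Ux_1(k))$ is tight for fixed $L$. By (\ref{growth}),
$$g^U_{i,t}(P_Ux_1(k))\le g_{i,t}(x_1(k))\le\phi_i(t)/\kappa+|x_1(k)-\bar x_i(t)|^2 .$$
By Step 1 the right side is tight in $k$ when $t-k$ is fixed. Together with (i), this proves (ii). The last claim is the case $U=V$, $q=0$.
\end{proof}

\section{The Stationary Regime}

The first result constructs the fluctuation. It holds whether or not (\ref{alg}) has a stationary solution.

\begin{thm}\label{thm:w}
Under A1--A3, the reduced system has a causal stationary solution $w$ with values in $V^n$. Every stationary solution of the reduced system equals $w+C$ with $C$ independent of $\zeta$. Moreover,
\begin{equation}\label{price}
F_*:=\M g^V(\bar w)\le\kappa^{-2}\inf_c\M g(c).
\end{equation}
\end{thm}

We fix such a $w$ and denote its steps by $y^*$. Another choice differs by a deterministic vector, which only translates the following objects.

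\begin{defn}
The \emph{effective cost} is the convex function
$$F(c)=\E\sum_i\pi_i(1)\,g_{i,0}\big(\bar w_i(0)+c\big)\in[0,\infty].$$
The \emph{effective solution set} is $X_*=\{c:F(c)=\inf F<\infty\}$.
\end{defn}

\begin{thm}\label{thm:conv}
Assume A1--A3.

(i) The stationary solutions of (\ref{alg}) are exactly the processes $w+C$, where $C$ is independent of $\zeta$ and takes values in $X_*$. In particular, one exists if and only if $X_*\neq\emptyset$.

(ii) If $X_*\ne\emptyset$, then almost surely, for every initial state there is $c\in X_*$ such that
$$\lim_{k\to\infty}\big(x_i(k)-w_i(k)\big)=c,\qquad i=1,\dots,n .$$
\end{thm}

The proofs occupy three subsections. We select a factor solution, prove that its translates attract all trajectories, and identify the admissible translations.

\subsection{Selection of a Factor Solution}

The next proof uses two conditionally independent copies, as in the Yamada--Watanabe argument for stochastic differential equations.

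\begin{prop}\label{prop:select}
If (\ref{alg}) has a stationary solution with values in $U^n$ for a subspace $U$, then it has a factor solution with values in $U^n$.
\end{prop}
\begin{proof}
Let $h(\xi)=\sqrt{1+|\xi|^2}$. For a probability measure $Q$ on $\R^d$, the function
$$c\mapsto\int\big(h(\xi-c)-h(\xi)\big)\,Q(d\xi)$$
is finite, strictly convex and coercive. Call its minimizer the center of $Q$. The center is measurable in $Q$ and commutes with translations. It lies in every closed convex set that carries $Q$, since projecting $c$ onto that set increases none of the distances $|\xi-c|$.

Let $z$ be the given solution, and let $Q_\zeta$ be the conditional law of its path given $\zeta$. Let $\hat z_i(k)$ be the center of the law of $z_i(k)$ under $Q_\zeta$. By stationarity $Q_{\theta\zeta}=\theta Q_\zeta$ a.s., so $\hat z(k)$ is a fixed function of $\theta^k\zeta$. It takes values in $U^n$.

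Draw $z,z'$ independently from $Q_\zeta$. The triple $(\zeta,z,z')$ is stationary, so $z-z'$ is a constant vector by Lemma \ref{lem:rigid}. Hence for almost every $\zeta$ there is a solution $z^0$, with steps $y^0$, such that $Q_\zeta$ is carried by the solutions of the form $z^0+c$. Now $z^0+c$ is a solution exactly when
$$\nabla g_{i,k}(\bar z^0_i(k)+c)=y^0_i(k)\quad\text{for all }i,k .$$
These $c$ form a closed convex set, because $\{v:\nabla g(v)=y\}$ is the set of minimizers of $g-\langle\cdot,y\rangle$. By the properties of the center, $\hat z=z^0+\hat c$ with $\hat c$ in this set. So $\hat z$ is a solution.
\end{proof}

\subsection{Consensus Analysis}

\begin{prop}\label{prop:attract}
Let $z$ be a factor solution, and let $S$ be the set of $c\in\R^d$ such that $z+c$ is a.s.\ a solution. Almost surely, for every trajectory there is $c\in S$ with $x_i(k)-z_i(k)\to c$ for all $i$. Moreover, $z$ is causal.
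\end{prop}
\begin{proof}
The set $S$ is closed. By using a countable dense subset, we see that almost surely $z+c$ is a solution for all $c\in S$ at once. Fix an input with this property for which $(\zeta,z)$ is generic. Let $x$ be any trajectory and $e=x-z$. By Lemma \ref{lem:rigid}(i),
\begin{equation}\label{fejer}
\max_i|e_i(k)-c|\ \text{ is nonincreasing for every }c\in S .
\end{equation}
Since $0\in S$, the sequence $e$ is bounded. Take an empirical limit of $(\zeta,z,e)$. Under it, $z$ and $z+e$ are jointly stationary solutions. By Lemma \ref{lem:rigid}(ii), $e_i(k)=C$ for all $i,k$, with $C$ independent of $\zeta$. As $z$ is a function of $\zeta$, Fubini's theorem gives $C\in S$ a.s.

Choose $c$ in the support of $C$, so that $c\in S$. By the portmanteau theorem, the original sequence $e(k)$ visits every neighborhood of $(c,\dots,c)$ infinitely often. Then (\ref{fejer}) gives $e_i(k)\to c$.

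For causality take $x(0)=0$, and let $\mathcal F_k=\sigma(\zeta(t):t<k)$. The limit $c$ is a measurable function of $\zeta$, so it is a limit in probability of $\mathcal F_k$-measurable vectors $c_k$. Then $x(k)-c_k$ is $\mathcal F_k$-measurable, and its difference from $z(k)$ tends to zero in probability. By stationarity, the distance from $z(k)$ to the $\mathcal F_k$-measurable variables, in the metric $\E\min(1,|\xi-\xi'|)$, does not depend on $k$. Hence it is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:w}]
Apply Lemma \ref{lem:tight} to the reduced system, with $U=V$ and $q=0$. Its trajectory from $0$ stays in $V^n$ and is therefore tight. An empirical limit is a stationary solution with values in $V^n$. Propositions \ref{prop:select} and \ref{prop:attract} give a causal one. The other claims follow from Lemmas \ref{lem:rigid} and \ref{lem:stat} and from $g^V\le g$.
\end{proof}

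\subsection{The Effective Solution Set}

\begin{prop}\label{prop:set}
The process $w+c$ is a.s.\ a solution of (\ref{alg}) if and only if $c\in X_*$.
\end{prop}
\begin{proof}
Put $Y_i=\nabla g_{i,0}(\bar w_i(0)+c)$. Then $w+c$ is a.s.\ a solution exactly when $Y_i=y_i^*(0)$ a.s.\ for all $i$. Recall that $\M y^*=0$ by Lemma \ref{lem:stat}.

If $w+c$ is a solution, then $F(c)<\infty$ by Lemma \ref{lem:stat}. Convexity gives $F(c')\ge F(c)+\langle\M y^*,c'-c\rangle=F(c)$ for all $c'$, so $c\in X_*$.

Conversely, let $c\in X_*$. Then $\M|Y|^2\le2\lambda F(c)<\infty$. By (\ref{descent}),
$$F(c)\le F(c-\M Y/\lambda)\le F(c)-|\M Y|^2/(2\lambda),$$
so $\M Y=0$. Lemma \ref{lem:V} gives $Y_i\in V$, and Lemma \ref{lem:reduce} gives $Y_i=\nabla g^V_{i,0}(\bar w_i(0)+c)$. Applying (\ref{coco}) to $g^V_{i,0}$, we obtain $\M|Y-y^*|^2\le\lambda\langle\M Y-\M y^*,c\rangle=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
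Let $z$ be a stationary solution. By Lemmas \ref{lem:stat} and \ref{lem:V}, its steps lie in $V$. By Lemma \ref{lem:reduce} it also solves the reduced system, so $z=w+C$ with $C$ independent of $\zeta$. Fubini's theorem and Proposition \ref{prop:set} give $C\in X_*$ a.s., and they also give the converse. This proves (i). For (ii), pick $c_0\in X_*$ and apply Proposition \ref{prop:attract} to $w+c_0$, for which $S=X_*-c_0$.
\end{proof}

\begin{remark}\rm
Suppose that $X_0=\bigcap_iX_i\neq\emptyset$ in (\ref{sj}). The constant solutions are then the points of $X_0$. So $w$ is a constant vector, $w+X_*=X_0$, and Theorem \ref{thm:conv} gives the optimal consensus of \cite{sj}. In general, if $X_*\ne\emptyset$, the disagreement $x_i(k)-x_j(k)$ converges in law to $w_i(0)-w_j(0)$. If moreover the input is mixing and $x(0)$ is deterministic, then $w(k)$ and $c$ are asymptotically independent, and $x(k)$ converges in law.
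\end{remark}

\begin{remark}\label{rem:value}\rm
If $F$ is finite at one point, then it is finite everywhere by (\ref{growth}), and $\inf F=F_*$. Indeed, in the proof of Lemma \ref{lem:V}, $g_{i,0}^{V_r}(\cdot+tu_r)$ decreases to $g_{i,0}^{V_{r+1}}$ as $t\to\infty$. By dominated convergence, $\inf_c\M g^{V_r}(\bar w+c)$ does not depend on $r$. For $V_r=V$ the infimum is attained at $c=0$, because $\M y^*=0$. For algorithm (\ref{sj}), inequality (\ref{price}) says that $F_*$ is at most four times the optimal weighted least-squares cost $\inf_c\M g(c)$.
\end{remark}

\section{The Escaping Regime}

When $X_*$ is empty there is no stationary solution. The first result of this section excludes every form of recurrence in that case. The second shows that $w$ still governs the relative motion of the agents.

\begin{thm}\label{thm:escape}
Assume A1--A3 and $X_*=\emptyset$. Almost surely, for every initial state, $|x_i(k)|\to\infty$ for all $i$.
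\end{thm}

\begin{thm}\label{thm:universal}
Assume A1--A3, with $X_*$ empty or not. Almost surely, for every initial state and with $e=x-w$, the following hold for all $i,j$.

(i) $e_i(k)-e_j(k)$ and $e_i(k+1)-e_i(k)$ tend to zero in density.

(ii) $\displaystyle\frac1T\sum_{k<T}\sum_l\pi_l(k+1)\,g_{l,k}(\bar x_l(k))\to F_*$.

(iii) $|x_i(k)|=o(\sqrt k)$.
\end{thm}

Since $w$ takes values in $V^n$, part (i) implies that the components of the states in $V^\perp$ always reach consensus in density.

\begin{remark}\rm
The lower bound on the costs and the condition $\lambda<2$ are both needed. Let $n=d=1$, and let $\epsilon_k$ be independent fair signs. If $g_{1,k}(x)=\epsilon_kx$, then $x(k)$ is a simple random walk. If $g_{1,k}(x)=(x-\epsilon_k)^2$, which has $\lambda=2$, then $(-1)^kx(k)/2$ is one. In both cases the trajectory is not tight, does not tend to infinity, and is not $o(\sqrt k)$.
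\end{remark}

\subsection{Escape to Infinity}

\begin{proof}[Proof of Theorem \ref{thm:escape}]
Let $K$ be the closed cone of recession directions of $G$. By compactness of its unit sphere, there are $u_1,\dots,u_s\in K$ such that each nonzero $u\in K$ has $\langle u,u_l\rangle>0$ for some $l$. Put $q(x)=\sum_l\max(\langle u_l,x\rangle,0)$. Both $G$ and $q$ are nonnegative, so a recession direction of $G+q$ is a recession direction of each. Hence $G+q$ is coercive.

Fix a generic input for which Lemma \ref{lem:tight} holds with $U=\R^d$ and this $q$, and for which (\ref{sign}) holds with $U=\R^d$ and each $u_l$. Along any trajectory $\langle u_l,y_i(k)\rangle\le0$. Therefore
$$b_l(k)=\min_i\langle u_l,x_i(k)\rangle$$
is nondecreasing in $k$. Suppose that all $b_l$ are bounded. Since the differences $x_i-x_1$ are tight, so is $q(x_1(k))$. By Lemma \ref{lem:tight}(ii) the trajectory is tight, and an empirical limit is a stationary solution. This contradicts Theorem \ref{thm:conv}(i). Hence some $b_l(k)$ tends to infinity.
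\end{proof}

\subsection{Consensus Analysis}

The projected trajectory $P_Vx$ is tight, but it obeys no closed recursion, since the steps also depend on the escaping component. We therefore pass to the limit in inequalities only, and show that the energy balance forces equality in them.

\medskip
\begin{proof}[Proof of Theorem \ref{thm:universal}]
Fix an input for which (\ref{budget}) and Lemma \ref{lem:tight} hold and $\eta=(\zeta,\pi,w,g^V)$ is generic. We list $g^V$ as a separate coordinate because it is measurable in $g$ but need not be continuous. For a trajectory $x$, put
$$a_i=P_Vx_i,\qquad b_i=P_{V^\perp}(x_i-x_1).$$
The sequence $\xi=(a,b,y,\phi,\rho)$ is tight.

{\it Step 1. Passage to the limit.} Every sequence $T\to\infty$ has a subsequence along which the empirical measures of $(\eta,\xi)$ converge and
$$\frac{\En_x(T)}T\to s_0,\qquad\frac1T\sum_{k<T}[\phi]_k\to s_1,\qquad\frac1T\sum_{k<T}[\rho]_k\to s_2 .$$
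By (\ref{budget}), $s_0+\kappa s_1+s_2=\M g(0)/\kappa$. We keep the same letters for the coordinates under the empirical limit. As $[\phi]_0$ and $[\rho]_0$ are nonnegative continuous functions of these coordinates,
\begin{equation}\label{fatou}
\M\phi\le s_1,\qquad\M\rho\le s_2 .
\end{equation}
The following conditions hold along the trajectory and are closed, so they hold a.s.\ in the limit:
\begin{align}
a_i(k+1)&=\bar a_i(k)-P_Vy_i(k),\label{L1}\\
b_i(k+1)&=\bar b_i(k)-\bar b_1(k)-P_{V^\perp}(y_i(k)-y_1(k)),\label{L2}\\
\phi_i&\ge g_{i,k}^V(\bar a_i),\qquad|y_i|^2\le2\lambda\phi_i,\label{L3}\\
\rho_i&\ge\tfrac12D_i^a+(1-\kappa)\phi_i+g_{i,k}^*(y_i)-\tfrac12|y_i|^2+g_{i,k}(0)/\kappa.\label{L4}
\end{align}
For (\ref{L4}) we used $D^x_i\ge D^a_i$ and the lower semicontinuity of $g^*(y)$.

{\it Step 2. The limiting steps lie in $V$.} Along the trajectory, $\sum_{k<T}[y]_k=m_x(0)-m_x(T)$ and $|m_x(T)|^2\le2\En_x(T)=O(T)$. So the Ces\`aro means of $[y]_k$ tend to zero. Those of $|[y]_k|^2\le2\lambda[\phi]_k$ are bounded, which gives uniform integrability. Hence $\M y=0$ in the limit. Also $\M|y|^2<\infty$ by (\ref{fatou}) and (\ref{L3}), and $g^*_{i,k}(y_i)<\infty$ by (\ref{L4}). Lemma \ref{lem:V} gives $y_i\in V$ a.s.

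Now (\ref{L2}) says that $b_i(k)$ is the difference between components $i$ and $1$ of $W(k-1)\cdots W(0)b(0)$. It tends to zero by Lemma \ref{lem:pi}. As $b$ is stationary, $b=0$ a.s.

{\it Step 3. Equality in the energy balance.} By Step 2 and (\ref{L1}), $a_i(k+1)=\bar a_i(k)-y_i(k)$, so (\ref{energy}) applies to $a$. Let $I=[\kappa\phi+\rho-g(0)/\kappa]_0$. Then (\ref{L4}) gives
$$I\ge\En_a(0)-\En_a(1)+N,$$
where
$$N=\big[\phi-g^V(\bar a)\big]_0+\big[g^V(\bar a)+g^*(y)-\langle\bar a,y\rangle\big]_0 .$$
Every summand of $N$ is nonnegative, by (\ref{L3}) and Lemma \ref{lem:reduce}. By (\ref{fatou}), $I$ is integrable. Lemma \ref{lem:cob} therefore shows that $\En_a(0)-\En_a(1)$ has mean zero, and
$$0\le\E N\le\E I=-s_0-\kappa(s_1-\M\phi)-(s_2-\M\rho)\le0 .$$
Thus $s_0=0$, $s_1=\M\phi$ and $N=0$ a.s. By the equality case of Lemma \ref{lem:reduce} and stationarity,
$$y_i(k)=\nabla g^V_{i,k}(\bar a_i(k)),\qquad\phi_i(k)=g^V_{i,k}(\bar a_i(k)).$$
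So $a$ is a stationary solution of the reduced system. By Theorem \ref{thm:w}, $a=w+C$ with $C$ independent of $\zeta$. In particular $y=y^*$.

{\it Step 4. Conclusions.} Under every empirical limit, the continuous functions
$$a_i-a_1+b_i-(w_i-w_1)\qquad\text{and}\qquad y_i-y_i^*$$
vanish. Along the trajectory the first one equals $e_i-e_1$. By Lemma \ref{lem:emp}, $e_i-e_1$ and $y_i-y^*_i$ tend to zero in density. Since $e_i(k+1)=\bar e_i(k)-(y_i(k)-y_i^*(k))$, part (i) follows.

In the limit, the convex function $g^V_{i,0}$ has the same gradient $y_i^*$ at $\bar w_i$ and at $\bar w_i+C$. Hence $\phi_i=g^V_{i,0}(\bar w_i)+\langle y^*_i,C\rangle$. Conditioning on $C$ and using $\M y^*=0$, we get $s_1=\M\phi=F_*$. The sequence of horizons was arbitrary, so (ii) holds, and also $\En_x(T)=o(T)$.

For (iii), let $R(k)=\max_i|x_i(k)|^2$. By (\ref{lower}), $|v-\nabla g(v)|^2\le|v|^2+2g(0)/\kappa$ for $g\in\mathcal C$. Thus for $S\le T$,
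$$R(T)\le R(S)+\frac2\kappa\sum_{k=S}^{T-1}\sum_ig_{i,k}(0).$$
Choose $\epsilon>0$ with $\Prob(\min_i\pi_i(0)\ge\epsilon)>0$, and let $S$ be the last time up to $T$ at which $\min_i\pi_i(S)\ge\epsilon$. By the ergodic theorem, outside a further null set of inputs, $S/T\to1$ and the double sum is $o(T)$. Finally $R(S)\le2\En_x(S)/\epsilon=o(T)$.
\end{proof}

We can now say exactly when the agents of \cite{sj} form a common opinion in density.

\begin{cor}
Consider algorithm (\ref{sj}) with $n\ge2$ and stationary ergodic weights satisfying A2. If $\inf_c\sum_i|c|_{X_i}^2=0$, then a.s.\ $\max_{i,j}|x_i(k)-x_j(k)|\to0$ in density. If the infimum is positive, this happens with probability zero.
\end{cor}
\begin{proof}
If the infimum is zero, then $F_*=0$ by (\ref{price}), and $y^*=0$ by (\ref{self}). So $w(k+1)=W(k)w(k)$. Lemma \ref{lem:pi} and stationarity give $w_i=w_j$, and Theorem \ref{thm:universal}(i) applies.

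Conversely, suppose that consensus in density has positive probability. By Theorem \ref{thm:universal}(i) and the ergodic theorem, $w_i=w_j$ a.s. On the event that only agent $i$ projects at time $0$, the other components of $w$ do not move, so $w_i$ does not move either. Hence $w_1(0)$ lies in the closure of $P_VX_i$ on that event. By causality the event is independent of $w(0)$, so the inclusion holds a.s. Thus $F_*=0$, and by Theorem \ref{thm:universal}(ii) every $\phi_i$ tends to zero in density. The times at which all agents project have positive density. Along a subsequence of them, $|x_i(k)|_{X_i}\to0$ and $x_i(k)-x_1(k)\to0$ for all $i$. So the infimum is zero.
\end{proof}

\begin{remark}\rm
If $G$ is coercive, then $V=\R^d$ and $0\in X_*$. For (\ref{sj}), $X_*$ is also nonempty when all $X_i$ are polyhedra. We use Meshulam's theorem \cite{mesh} in the form of \cite[Theorem 4.3]{bt}: for finitely many affine subspaces of $\R^d$ there is a constant $B$ such that every product of their projectors maps $x$ to a point of norm at most $|x|+B$. At each point, the projection onto a polyhedron agrees with the projection onto the affine hull of some face. The convex hull of the orbits of the initial states under these affine maps is bounded, and it is invariant under them and under averaging. So trajectories are bounded, and Theorem \ref{thm:escape} gives $X_*\neq\emptyset$.
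\end{remark}

\section{Examples}

In \cite{sj}, algorithm (\ref{sj}) was compared numerically with the deterministic algorithm in which all agents alternately average and project, and the influence of $p$ on the rate was left open. We show that without a common solution the two algorithms can differ qualitatively.

In the first two examples $n=3$, $d=2$ and $a_{ij}(k)=1/3$. We write $x_i=(\alpha_i,\beta_i)$ and take
$$X_1=\{0\}\times\R,\qquad X_2=\{1\}\times\R .$$
For both choices of $X_3$ below, $V=\R\times\{0\}$ and the closure of $P_VX_3$ contains $[0,1]\times\{0\}$. The cube $[0,1]^3$ is invariant for the reduced system, so it carries a stationary solution. Any two stationary solutions in $V^3$ have the same first component after agent 1 projects. By Theorem \ref{thm:w}, $w_i=(\omega_i,0)$ with $\omega_i\in[0,1]$.

Call two consecutive steps a \emph{block} if all agents average in the first, and only agent 2 averages in the second. A block has probability $p^4(1-p)^2$.

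\subsection{Escape Caused by Randomization}

The following sets are modeled on the example of two lines and an epigraph in \cite[Section 5.2]{abrw}, where the existence of a cycle depends on the order of the projections.

\begin{prop}
Let $X_3=\{(\alpha,\beta):\alpha>0,\ \alpha\beta\ge1\}$. Then $\sum_i|\cdot|^2_{X_i}$ has a minimizer, and all trajectories of the deterministic algorithm are bounded. For every $p\in(0,1)$, all agents of (\ref{sj}) tend to infinity almost surely.
\end{prop}
\begin{proof}
The point $(1/2,2)$ is the mean of its three projections. So it minimizes the sum and generates a periodic orbit of the deterministic algorithm. Lemma \ref{lem:rigid}(i) bounds the other trajectories.

Suppose that $w+(c_1,c_2)$ is a solution. The projections of agent 1 force $c_1=0$. Then $c_2\,\omega_3(k)\ge1$ whenever agent 3 projects. Each block multiplies the mean of the $\omega_i$ by $2/3$. In the last of $r+1$ consecutive blocks, agent 3 therefore projects with $\omega_3\le(2/3)^r$. Such runs occur for every $r$, which is a contradiction. So $X_*=\emptyset$, and Theorem \ref{thm:escape} applies.
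\end{proof}

\subsection{Polynomial Convergence for Polyhedra}

\begin{prop}
Let $X_3=\{(\alpha,\beta):\beta\le\alpha\}$ and $x_i(0)=(1,1)$. The deterministic algorithm converges geometrically to a periodic orbit. For (\ref{sj}), almost surely $\beta_i(k)\to0$ and
$$\frac{\log(12/11)}{\log\big(p^{-4}(1-p)^{-2}\big)}\le\liminf_{k\to\infty}\frac{-\log\beta_i(k)}{\log k}\le\limsup_{k\to\infty}\frac{-\log\beta_i(k)}{\log k}\le\frac{\log3}{\log(1/p)} .$$
\end{prop}
\begin{proof}
The states remain in the unit square, and $\max_i\beta_i$ is nonincreasing. We use the classical fact that the longest run of successes in $k$ independent trials with success probability $s$ has length $(1+o(1))\log k/\log(1/s)$ a.s.

{\it Step 1.} Let $(\alpha,\beta)$ be the mean of the three states and $\Delta=\max(\beta-\alpha,0)$. A block maps the mean to $(2\alpha/3+\Delta/6,\ \beta-\Delta/6)$. It lowers $Z=\alpha+2\beta$ by $\alpha/3+\Delta/6$. This is at least $Z/12$, because $Z\le3\alpha+2\Delta$. After $r$ consecutive blocks, $\max_i\beta_i\le\frac92(11/12)^r$. Applying the fact on runs to the pairs of steps $(2t,2t+1)$ gives the left inequality.

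{\it Step 2.} A projection of agent 3 does not decrease $\alpha_3$, and the new $\beta_3$ is at least the minimum of the old $\alpha_3$ and $\beta_3$. By induction,
$$\min_i\beta_i(k)\ge\min_{t\le k}\alpha_3(t).$$
If agent 3 averages at time $t$, then $\alpha_3(t+1)\ge\alpha_3(t)/3$. If in addition agent 2 projected at time $t-1$, then $\alpha_3(t+1)\ge1/3$. Call the other averaging steps of agent 3 unlucky. Given the coins of agent 3, its averaging steps are unlucky independently with probability $p$. If $r_k$ is the longest unlucky run among the first $k$ of them, then $\alpha_3(t)\ge3^{-r_k-1}$ for $t\le k$. This gives the right inequality.

{\it Step 3.} For the deterministic algorithm, write the mean as $(\frac12+\tilde\alpha,\frac12+\tilde\beta)$. One round maps $(\tilde\alpha,\tilde\beta)$ to $(\tilde\alpha/3+\Delta/6,\ \tilde\beta-\Delta/6)$. Both coordinates stay nonnegative. As in Step 1, $\tilde\alpha+2\tilde\beta$ is multiplied by at most $11/12$ per round.
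\end{proof}

Here $\beta_i(k)$ is the second coordinate of $x_i(k)-w_i(k)$. So no polynomial rate holds throughout Theorem \ref{thm:conv}, even for three polyhedra in the plane, and the choice of $p$ can change the order of convergence.

\subsection{The Exceptional Times}

Finally, convergence in density in Theorem \ref{thm:universal}(i) cannot be replaced by almost sure convergence under A1--A3. Let $n=2$, $d=1$ and $g_{2,k}=0$. Let $g_{1,k}(x)=x^{-1/4}$ for $x\ge1$, extended by its tangent line for $x<1$. Take a stationary renewal process whose gaps satisfy $\Prob(\tau\ge t)=t^{-4/3}$, $t=1,2,\dots$. At its points let all entries of $W(k)$ be $1/2$, and otherwise let $W(k)$ be the identity. Then A1--A3 hold, $V=\{0\}$ and $w=0$.

Start both agents at $1$. By Theorem \ref{thm:universal}(iii), $1\le\bar x_1(k)\le\sqrt k$ for large $k$, so each gradient step moves agent 1 up by at least $k^{-5/8}/4$. The $j$-th renewal occurs at a time asymptotic to $j\,\E\tau$. By the second Borel--Cantelli lemma, the gap after it is at least $j^{3/4}$ for infinitely many $j$. During such a gap agent 2 rests, while agent 1 gains at least a constant times $j^{3/4-5/8}$. Hence $\limsup_k|x_1(k)-x_2(k)|=\infty$ a.s.

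\section{Conclusions}

We studied randomized optimal consensus in $\R^d$ without a common solution, under the ergodicity, connectivity and convexity assumptions A1--A3. The conflict between the agents produces one stationary fluctuation. After it is subtracted, the network either converges almost surely to a common minimizer of a convex effective cost, or escapes to infinity with states of size $o(\sqrt k)$. In both cases the fluctuation describes the disagreements outside a set of times of density zero. We do not know whether, for i.i.d.\ inputs, the disagreements in the escaping regime converge in law along all times. Our compactness arguments also leave the infinite-dimensional case open.

\end{document}
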